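# Sampling Heat Kernel Pagerank and the Cost of a Sweep

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local cluster can be sought by running random walks from a seed, ranking the vertices by the number of walks ending there divided by the degree, and sweeping this ranking. We determine how many walks are needed. Suppose the seed is a typical vertex of a set of volume $\varsigma$ and Cheeger ratio $\phi$, and a cut of ratio $\psi$ is wanted. If $\varsigma\ge\phi^{-5}$, $\psi^2\ge\phi\log^2\varsigma$, and $\psi$ is below a small constant, the worst-case number of walks is
$$\Theta\Big(\frac{\varsigma}{\psi^2\log^2(\psi^2/\phi)}+\varsigma\log\frac1\psi\Big).$$
The upper bound is attained by heat kernel pagerank at a randomly chosen temperature.

The lower bound holds on planar graphs, for every distribution of walk lengths. It also covers the target $\psi=\sqrt{8\phi}$ of the clustering algorithm of Chung and Simpson, where it gives $\Omega(\varsigma/\phi)$ walks and $\Omega(\varsigma/\phi^2)$ steps. Our lower bounds concern sweeps over walk endpoints, not arbitrary local algorithms.

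## 1 Introduction

A local clustering algorithm is given one vertex of a large network and looks for a nearby set with few outgoing edges. Many such algorithms have two stages. They first estimate a diffusion started at the vertex. They then perform a sweep, which tests the sets obtained by adding vertices in decreasing order of probability per degree.

The simplest way to estimate a diffusion is to run random walks and record where they stop. The walks need little memory and can be run in parallel. Chung and Simpson [6] take this approach with heat kernel pagerank. For a set of volume $\varsigma$ and Cheeger ratio $\phi$ in a graph on $n$ vertices, their algorithm `ClusterHKPR` uses $16\epsilon^{-3}\log n$ walks and aims for a cut of ratio $\sqrt{8\phi}$.

A sweep over $r$ endpoints returns at most $r$ vertices, so $r$ must grow with the cluster. It is less clear how $r$ depends on the quality of the cut. A sweep compares neighboring vertices, and a small sampling error can place many of them on opposite sides of a threshold. In this paper we measure that effect, with matching bounds over a wide range of parameters.

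### 1.1 Previous work

*Heat kernel pagerank and sampling.* Heat kernel pagerank is due to Chung [5]. The sampling algorithm of [6] has a distributed version [7]. Kloster and Gleich [12] give a deterministic approximation, and Yang et al. [20] combine deterministic steps with sampling to obtain relative error guarantees.

Besides [6], the closest work is that of Das Sarma, Gollapudi and Panigrahy [9] and of Kale and Seshadhri [11]. Both adapt the method of Lovász and Simonovits [14] to empirical walk probabilities, by controlling the error in each entry. For comparison with our bounds, the usual Chernoff estimate uses $O(\varsigma\psi^{-2}\log n)$ walks to obtain relative error $\psi$ wherever the probability per degree is at least $1/\varsigma$. We know of no earlier lower bound for sampled sweeps that is polynomial in $1/\psi$ per unit of volume.

*Local clustering.* Algorithms with Cheeger-type guarantees are often compared by their work per unit of volume. Up to logarithmic factors, this is $\phi^{-2}$ for Spielman and Teng [18], $\phi^{-1}$ for Andersen, Chung and Lang [1], and $\phi^{-1/2}$ for Andersen and Peres [2]; see also [16]. Recent PageRank algorithms reduce or remove the polynomial dependence on the reset probability [8, 13, 19]. None of these is a sweep over sampled endpoints.

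Hard examples for sweeps are given by Zhu, Lattanzi and Mirrokni [21] and by Chan, Kwok and Lau [4]. In those examples the exact vector is at fault. Here the obstacle is the sampling.

### 1.2 Our contributions

Throughout, $\psi$ is the Cheeger ratio sought, and
$$\Lambda=\log\frac{e\psi^2}{\phi},\qquad \Lambda'=\log\frac{\psi^2}{\phi\log\varsigma}.$$
The results are collected in Table 1.

| Result | Target ratio | Number of walks |
|---|---|---|
| Stated in [6] | $\sqrt{8\phi}$ | $16\epsilon^{-3}\log n$ |
| Corollary 1 | $\sqrt{8\phi}$ | $\Omega(\varsigma/\phi)$ |
| Theorem 1 | $\psi\ge\sqrt\phi$ | $\Omega\big(\varsigma(\psi\Lambda)^{-2}+\varsigma\log(1/\psi)\big)$ |
| Theorem 2 | $\psi\ge\sqrt{C\phi\log\varsigma}$ | $O\big(\varsigma(\psi\Lambda')^{-2}+\varsigma\log(1/\psi)\big)$ |

**Table 1.** Walks needed by a sampled sweep. The lower bounds assume that the target is small and $\varsigma\ge\phi^{-5}$.

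1. We construct planar graphs on which too few walks give no good cut, of any volume, from nine tenths of the cluster. One graph defeats every temperature, every truncation of the walks, and every reweighting of the endpoints by walk length.
2. We give an algorithm that succeeds on every graph, from nine tenths of the cluster. It matches the lower bound when $\psi^2\ge\phi\log^2\varsigma$. In the remaining range where both theorems apply, the gap is $O((\log\log\varsigma)^2)$. The saving of $\Lambda'^2$ comes from an inequality showing that heat kernel pagerank is nearly flat at most temperatures.
3. We deduce that the guarantee stated in [6, Theorem 4] cannot hold in general unless $\epsilon^{-3}\log n=\Omega(\varsigma/\phi)$. For a Cheeger-type guarantee, the method costs $\phi^{-2}$ steps per unit of cluster volume in the worst case, up to logarithmic factors.

### 1.3 Organization

Section 2 defines sampled sweeps and recalls some facts from probability. Section 3 proves the lower bounds. Section 4 presents and analyzes the algorithm.

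## 2 Preliminaries

Graphs $G=(V,E)$ are finite, simple and undirected, with no isolated vertices. We write $d_v$ for the degree of $v$, $\mathrm{vol}(S)=\sum_{v\in S}d_v$, and $\partial S$ for the set of edges leaving $S$. The *Cheeger ratio* is
$$\Phi(S)=\frac{|\partial S|}{\min\{\mathrm{vol}(S),\mathrm{vol}(V\setminus S)\}}.$$
Sums over $x\sim y$ count each edge once. Logarithms are natural, and all implied constants are absolute.

### 2.1 Heat kernel pagerank and sampled sweeps

Let $P$ be the transition matrix of the simple random walk. The *heat kernel pagerank* with seed $u$ and temperature $t$ is
$$\rho_{t,u}(v)=e^{-t}\sum_{k\ge0}\frac{t^k}{k!}P^k(u,v).$$
It is the law of the endpoint of a walk whose length is Poisson with mean $t$.

**Definition 1.** Fix a probability distribution on $\{0,1,2,\dots\}$, called the *length law*. Run $r$ independent walks from $u$, with independent lengths drawn from this law. The *record* of $v$ is the multiset of lengths of the walks that end at $v$, and $N(v)$ is its size.

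A *sampled sweep* orders the vertices with $N(v)>0$ in one of two ways:

* by decreasing $N(v)/d_v$, with ties broken in any manner (the *standard* sweep);
* by decreasing value of a real function of the degree and the record, fixed in advance, with ties broken uniformly at random.

A *segment* is a nonempty initial part of the order.

`ClusterHKPR` is a standard sweep with a truncated Poisson length law. A geometric law gives personalized PageRank.

### 2.2 Some facts from probability

The Hellinger distance between two laws is $d_H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$, and we use the same notation for random variables. It is a metric that dominates total variation distance. It does not increase when one map is applied to both variables, and its square is jointly convex.

For exponential variables with means $s$ and $s'$,
$$d_H^2=\frac{2(\sqrt s-\sqrt{s'})^2}{s+s'}\le\frac{2(s-s')^2}{s^2}.\tag{1}$$
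For two families of independent Poisson variables with means $(x_k)$ and $(y_k)$,
$$d_H^2=2-2e^{-\frac12\sum_k(\sqrt{x_k}-\sqrt{y_k})^2}\le\sum_k(\sqrt{x_k}-\sqrt{y_k})^2.\tag{2}$$

We also use the Dvoretzky–Kiefer–Wolfowitz inequality.

**Lemma 1 ([15]).** *Let $F_n$ be the empirical distribution function of $n$ independent samples with distribution function $F$. Then $\mathbb P(\sup|F_n-F|>\eta)\le2e^{-2n\eta^2}$.*

To *Poissonize* a sampled sweep is to replace $r$ by a Poisson number of walks with mean $r$. The numbers of walks with each endpoint and each length then become independent Poisson variables. Conditioning on there being exactly $r$ walks multiplies the probability of any event by at most $e\sqrt r$.

## 3 A Lower Bound for Sampled Sweeps

**Theorem 1.** *There is a constant $c>0$ with the following property. Let $0<\psi\le c$, $0<\phi\le\psi^2$ and $\varsigma\ge\phi^{-5}$. There are a connected planar graph $G$ on at most $\varsigma^2$ vertices and sets $S_0\subseteq S$ with*
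$$\varsigma/2\le\mathrm{vol}(S)\le\varsigma\le\mathrm{vol}(G)/4,\qquad\Phi(S)\le\phi,\qquad\mathrm{vol}(S_0)\ge\tfrac9{10}\mathrm{vol}(S),\tag{3}$$
*such that, for every $u\in S_0$, every length law and every sampled sweep with*
$$r\le c\,\varsigma\Big(\frac1{\psi^2\Lambda^2}+\log\frac1\psi\Big),$$
*all segments have Cheeger ratio greater than $\psi$ with probability at least $1-e^{-c\psi\varsigma}$.*

Let $\bar k$ be the mean of the length law. Counting one step for starting a walk, the expected number of steps is $r(1+\bar k)$.

**Corollary 1.** *There is a constant $c>0$ such that, for $0<\phi\le c$ and $\varsigma\ge\phi^{-5}$, some planar graph on at most $\varsigma^2$ vertices satisfies (3) and has the following property. Any sampled sweep from a seed in $S_0$ that finds a segment of ratio at most $\sqrt{8\phi}$ with probability at least $1/100$ has*
$$r\ge c\,\varsigma/\phi\qquad\text{and}\qquad r(1+\bar k)\ge c\,\varsigma/\phi^2.$$

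The graph contains a sequence of stars, which we call reservoirs, that absorb probability at gradually decreasing rates. Consecutive reservoirs look almost the same to a sample, whatever the walk lengths are. A threshold that accepts most of one reservoir must therefore split the leaves of a later one, and this already cuts too many edges.

### 3.1 The graph

Let $\psi,\phi,\varsigma$ be as in Theorem 1. Until the end of the proof of Proposition 1, assume also that $\psi\Lambda$ is below a small constant. Set
$$\ell=\Big\lfloor\frac{10^{-4}}{\psi}\Big\rfloor,\qquad\delta=\frac1\ell\log\Big(1+\frac1{\phi\ell^2}\Big),\qquad B=\Big\lfloor\frac\varsigma3\Big\rfloor,\qquad a=\Big\lfloor\frac B{100\ell}\Big\rfloor.$$
Then $\ell\ge100$, $\phi\ell^2\le1$, and
$$1/\ell\le\delta\le1,\qquad\delta=O(\psi\Lambda),\qquad a\ge\frac{\varsigma}{400\ell}\ge\psi\varsigma.$$
For $j\ge0$ put
$$a_j=a\max\{1,e^{\delta(j-\ell)/2}\},\qquad h_j=\lceil\ell^2(e^{\delta j}-1)\rceil.$$
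Let $m$ be the least index with $a_m\ge\varsigma/\psi^4$. Then $m>\ell$ and $a_m\le2\varsigma/\psi^4$. For $1\le j\le m$ let $c_j=\lceil a_j/h_j\rceil$.

The graph $G$ consists of the following parts.

* The *source* $S_0$ is a star with center $g$ and $B$ leaves.
* The vertex $g$ is joined to a vertex $z_0$ by $a$ internally disjoint *long paths*, each of length $\ell$.
* The reservoir $R_0$ consists of $z_0$ and $n_0=a$ leaves attached to it.
* For $1\le j\le m$, the reservoir $R_j$ consists of a center $z_j$, $n_j=c_j(h_j-1)$ leaves attached to $z_j$, and $c_j$ *connectors*. Each connector is adjacent to $z_j$ and $z_0$ only.

This graph is connected and planar. Let $S$ consist of the source, the long paths and $R_0,\dots,R_\ell$.

**Lemma 2.** *The graph has at most $\varsigma^2$ vertices and satisfies (3). For every $j$, we have $n_j\ge a_j/2$, $\mathrm{vol}(R_j)\le9a_j$, and*
$$\mathrm{vol}(S\cup R_0\cup\dots\cup R_j)\le420\,\ell a_j.\tag{4}$$

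*Proof.* Since $\ell^2e^{\delta\ell}=\ell^2+1/\phi\le2/\phi$, we have $h_j\le\ell^2e^{\delta j}\le2\phi^{-1}(a_j/a)^2$. Therefore
$$\frac{h_j}{a_j}\le\frac{2a_m}{\phi a^2}\le\frac4{\phi\psi^6\varsigma}\le4\phi\le1.$$
For $j\ge1$, it follows that the degree $c_jh_j$ of $z_j$ lies in $[a_j,2a_j]$. Also $h_j\ge\ell^2\delta\ge\ell$. Thus $n_j\ge a_j/2$, $c_j\le2a_j/h_j$ and $\mathrm{vol}(R_j)\le5a_j$.

For $j>\ell$ we have $h_j\ge e^{\delta(j-\ell)}/\phi$. Hence
$$\sum_{j=1}^{\ell}c_j\le2a,\qquad|\partial S|=\sum_{j>\ell}c_j\le2a\phi\sum_{i\ge1}e^{-\delta i/2}\le4a\ell\phi.$$
In particular $\mathrm{vol}(R_0)=3a+\sum_jc_j\le9a$.

The source has volume $2B+a$. The rest of $S$ has volume at most $2a\ell+9a+5a\ell\le0.09B$. Together with $\mathrm{vol}(G)\ge a_m\ge4\varsigma$, these estimates give (3).

Finally, $\mathrm{vol}(S)\le400\ell a$ and $\sum_{\ell<i\le j}a_i\le4a_j/\delta\le4\ell a_j$, which gives (4). Taking $j=m$ in (4) bounds the number of vertices by $\varsigma/\psi^5\le\varsigma^2$. ∎

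### 3.2 Analysis of the walks

Fix $u\in S_0$. Let $q_j(k)=P^k(u,v)$, where $v$ is any leaf of $R_j$. The next estimate holds separately for each walk length, which is why the length law can be arbitrary.

**Lemma 3.** *For $0\le j<m$ and $k\ge0$,*
$$\Big(\sqrt{q_j(k)}-\sqrt{q_{j+1}(k)}\Big)^2=O\Big(\frac{\delta^2}{\varsigma}\min\Big\{1,\frac k{\ell^2}\Big\}\Big).$$

*Proof.* Let $\tau_j$ be the time a walk from a leaf of $R_j$ takes to reach $g$. Put $\beta(i)=P^i(u,g)/d_g$ for $i\ge0$, and $\beta(i)=0$ for $i<0$. Then $0\le\beta\le1/B$. Every walk from that leaf to $u$ visits $g$, so reversibility and the strong Markov property give
$$q_j(k)=\mathbb E\,\beta(k-\tau_j).\tag{5}$$

We first decompose $\tau_j$. After one step the walk is at $z_j$. If $j\ge1$, each following pair of steps reaches $z_0$ with probability $1/(2h_j)$ and otherwise returns to $z_j$. Let $Y_j$ be the number of pairs needed, and let $Y_0=0$.

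From $z_0$ the walk makes some excursions that avoid $g$, and then crosses a long path without returning to $z_0$. The duration of this crossing is independent of the time spent before it. Apply Cramer's rule to the tridiagonal transition matrix on the $\ell-1$ interior vertices of the path. It shows that the generating function of the duration is proportional to
$$\frac{z^\ell}{\prod_{i=1}^{\ell-1}(1-z\cos(\pi i/\ell))}=\frac{z^\ell}{\prod_{1\le i<\ell/2}(1-z^2\cos^2(\pi i/\ell))}.$$
Such factorizations of passage times are classical; see [10].

Let $\alpha=\cos^2(4\pi/\ell)$, so that $1-\alpha=O(\ell^{-2})$. When $\gamma\ge\alpha$, the series $(1-\alpha z^2)/(1-\gamma z^2)$ has nonnegative coefficients. We can therefore extract a factor $(1-\alpha z^2)^{-1}$ from each of the first four terms. Each such factor represents twice a geometric variable with law $(1-\alpha)\alpha^i$, $i\ge0$.

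Let $A$ be the sum of three of these geometric variables, and let $A'$ be the fourth. In distribution,
$$\tau_j=2(A+Y_j)+D,$$
where $A,Y_j,D$ are independent, the law of $D$ does not depend on $j$, and $D\ge A'+1$. In particular
$$\mathbb P(D\le k)\le1-\alpha^k=O(\min\{1,k/\ell^2\}).$$

By (5), $q_j(k)=\sum_iw_i\,\mathbb P(A+Y_j=i)$. The weights $w_i=\mathbb E\,\beta(k-D-2i)$ do not depend on $j$ and lie in $[0,\mathbb P(D\le k)/B]$. The triangle inequality in the Euclidean norm with these weights gives
$$\Big(\sqrt{q_j(k)}-\sqrt{q_{j+1}(k)}\Big)^2\le\frac{\mathbb P(D\le k)}{B}\,d_H^2(A+Y_j,A+Y_{j+1}).$$
It remains to prove that
$$d_H(A+Y_j,A+Y_{j+1})=O(\delta).\tag{6}$$

Write $Y_j=\lceil s_j\xi\rceil$, where $\xi$ is exponential with mean one, $s_0=0$, and $e^{-1/s_j}=1-1/(2h_j)$ for $j\ge1$. Then $2h_j-1\le s_j\le2h_j$, so
$$|s_{j+1}-s_j|=O(\delta\ell^2e^{\delta j}).$$
If $e^{\delta j}\ge2$, then $s_j\ge\ell^2e^{\delta j}/2$, and (6) follows from (1).

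Suppose $e^{\delta j}<2$. The law of $A$ is $f(i)=\binom{i+2}2(1-\alpha)^3\alpha^i$. With $f(-1)=0$,
$$1-\frac{f(i-1)}{f(i)}=\frac1\alpha\Big(\frac2{i+2}-(1-\alpha)\Big).$$
Since $\sum_i4f(i)/(i+2)^2\le2(1-\alpha)^2$, we obtain
$$d_H^2(A,A+1)\le\sum_if(i)\Big(1-\frac{f(i-1)}{f(i)}\Big)^2\le\frac{3(1-\alpha)^2}{\alpha^2}=O(\ell^{-4}).$$
Now use the same $\xi$ for $Y_j$ and $Y_{j+1}$. Joint convexity and the triangle inequality give
$$d_H^2(A+Y_j,A+Y_{j+1})\le\mathbb E(Y_{j+1}-Y_j)^2\cdot d_H^2(A,A+1)=O(\delta^2\ell^4)\cdot O(\ell^{-4}).$$
This proves (6). ∎

### 3.3 Analysis of the sweep

**Proposition 1.** *For a sufficiently small constant $c'>0$, the following holds on the graph of Section 3.1. If $u\in S_0$ and*
$$r\min\{1,\psi^2(1+\bar k)\}\le\frac{c'\varsigma}{\psi^2\Lambda^2},\tag{7}$$
*then with probability at least $1-e^{-c'\psi\varsigma}$, every segment $T$ of a sampled sweep from $u$ has $|\partial T|>\psi\,\mathrm{vol}(T)$.*

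*Proof.* Poissonize, and give each vertex a *key*. Unsampled vertices have key $-\infty$. In the standard sweep a sampled vertex has key $N(v)/d_v$. In the other kind of sweep, its key is its score followed by an independent uniform label, ordered lexicographically.

The keys of the leaves of one reservoir are independent and identically distributed. A leaf takes any given key other than $-\infty$ with probability at most $1/e$. For the standard sweep, this is the largest probability with which a Poisson variable takes a given positive value.

For $\theta>-\infty$, let $f_j(\theta)$ be the probability that a leaf of $R_j$ has key at least $\theta$. By (2) and Lemma 3, the squared Hellinger distance between the records of leaves in consecutive reservoirs is
$$O\Big(\frac{r\delta^2}\varsigma\min\Big\{1,\frac{\bar k}{\ell^2}\Big\}\Big)=O(c').$$
Also, (7) implies $r\le c'\varsigma/\psi^4$, so $r/n_m\le2c'$. For small $c'$ we conclude that
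$$|f_j(\theta)-f_{j+1}(\theta)|\le0.1\quad(0\le j<m),\qquad f_m(\theta)\le0.5\tag{8}$$
for every $\theta>-\infty$.

Consider the event that, for every $j$ and $\theta$, the fractions of leaves of $R_j$ with key $\ge\theta$ and with key $>\theta$ are within $0.05$ of their expectations. By Lemma 1, it fails with probability at most $2(m+1)e^{-\psi\varsigma/400}$. We have $m,r\le\varsigma^2$ and $\psi\varsigma\ge\varsigma^{0.9}$. So the failure probability is at most $e^{-c'\psi\varsigma}$ even after conditioning on exactly $r$ walks. Assume from now on that the event holds.

Let $T$ be a segment and let $\theta$ be its last key. Then $T$ contains every vertex with key above $\theta$, and none with key below $\theta$. Call $j$ *heavy* if $f_j(\theta)>0.7$, and *light* otherwise.

If $j$ is light, at most three quarters of the leaves of $R_j$ are in $T$. If also $z_j\in T$, at least $a_j/8\ge\mathrm{vol}(R_j)/72$ edges inside $R_j$ are cut. If instead $z_j\notin T$, each vertex of $T\cap R_j$ has degree at most two and has a cut edge to $z_j$. Summing over the light reservoirs,
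$$\sum_{j\text{ light}}\mathrm{vol}(T\cap R_j)\le72|\partial T|.\tag{9}$$

*Case 1: some index is heavy.* Let $j-1$ be the last heavy index. By (8), $j\le m$ and $0.6<f_j(\theta)\le0.7$. The fraction of the leaves of $R_j$ that lie in $T$ is thus between $0.6-1/e-0.05>1/6$ and $3/4$. Whichever side contains $z_j$, we get $|\partial T|\ge n_j/6\ge a_j/12$. By (4) and (9),
$$\mathrm{vol}(T)\le420\,\ell a_j+72|\partial T|\le6000\,\ell\,|\partial T|.$$

*Case 2: all indices are light.* If $z_0\in T$, then $|\partial T|\ge a/8$. If $z_0\notin T$ and $g\in T$, every long path is cut, so $|\partial T|\ge a$. In either situation, (4) with $j=0$ and (9) give the bound of Case 1.

Otherwise $T$ contains neither $g$ nor $z_0$. Each source leaf in $T$ then contributes a cut edge. Each long path that meets $T$ contains a cut edge, and its interior has volume less than $2\ell$. With (9), the same bound follows.

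In all cases $|\partial T|/\mathrm{vol}(T)\ge1/(6000\ell)>\psi$. ∎

*Proof (Theorem 1).* Suppose first that $(\psi\Lambda)^{-2}\ge\log(1/\psi)$. Then $\psi\Lambda$ is small when $c$ is, so the graph of Section 3.1 is defined. Since $r\le2c\,\varsigma(\psi\Lambda)^{-2}$, Lemma 2 and Proposition 1 apply.

Otherwise $r\le2c\,\varsigma\log(1/\psi)$. Take two stars, with $B=\lfloor\varsigma/3\rfloor$ and $\lceil\varsigma/\psi\rceil$ leaves, and join their centers by an edge. Let $S=S_0$ be the first star. Then (3) holds, and there are at most $\varsigma^2$ vertices.

After Poissonization, the leaves of $S$ other than the seed are missed independently. By symmetry, each is missed with probability at least $e^{-r/(B-1)}\ge\sqrt\psi$. By the Chernoff bound, at least $\sqrt\psi B/3$ of them are missed, except with probability $e^{-\Omega(\sqrt\psi\varsigma)}$. This remains true for exactly $r$ walks. At least half of the leaves of the second star are always missed.

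Let $T$ be a segment. If $T$ contains the center of a star, the edges to its missed leaves are cut. If not, the edges to its leaves in $T$ are cut. Hence $|\partial T|\ge\sqrt\psi\,\mathrm{vol}(T)/9>\psi\,\mathrm{vol}(T)$. ∎

*Proof (Corollary 1).* Take $\psi=\sqrt{8\phi}$, so that $\Lambda=\log(8e)$. If either stated bound fails and $c$ is small, then (7) holds, and Proposition 1 applies. ∎

*Remark 1.* The graph does not depend on the length law, and the chance of success is exponentially small. By a union bound, trying as many as $e^{c\psi\varsigma/2}$ temperatures does not help if each sweep uses too few walks.

## 4 Finding Good Cuts with Few Walks

The factor $\Lambda^2$ in Theorem 1 arises because the reservoirs inside $S$ must cover about $\Lambda$ time scales with a total volume of $\varsigma$. We now show that every graph has this limitation, and that a random temperature takes advantage of it. Below, $C_0$ is a large constant and $C$ is a constant that is large in terms of $C_0$.

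> **`SampledSweep`$(G,u,\varsigma,\phi,\psi)$**
>
> input: a graph $G$, a seed $u$, bounds $\varsigma$ and $\phi$ for the cluster, a target ratio $\psi$.
>
> 1. Set $t_0\gets C_0\psi^{-2}\log\varsigma$ and $t_1\gets1/(C_0\phi)$.
> 2. Choose $t\in[t_0,t_1]$ so that $\log t$ is uniformly distributed.
> 3. Set $r\gets\lceil C\varsigma((\psi\Lambda')^{-2}+\log(1/\psi))\rceil$.
> 4. Draw $r$ independent samples from $\rho_{t,u}$ and perform the standard sweep.
> 5. Output a segment of least Cheeger ratio among those of volume at most $2\varsigma$, if there is one.

**Theorem 2.** *Let $S$ be a set in a graph $G$ with $\mathrm{vol}(S)\le\varsigma\le\mathrm{vol}(G)/4$ and $\Phi(S)\le\phi$, where $\varsigma\ge3$ and $\phi>0$. Suppose $C\phi\log\varsigma\le\psi^2\le1/4$. There is a set of seeds in $S$, of volume at least $\frac9{10}\mathrm{vol}(S)$, from each of which `SampledSweep` outputs a set $T$ with $\mathrm{vol}(T)\le2\varsigma$ and $\Phi(T)\le\psi$, with probability at least $1/2$.*

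The proof uses three lemmas. The first is the source of the factor $\Lambda'^2$.

### 4.1 Heat kernel pagerank is usually flat

Consider the continuous-time walk on $S$ that attempts steps of $P$ at rate one, and stays in place when a step would leave $S$. It is reversible with respect to $\pi(u)=d_u/\mathrm{vol}(S)$. Let $\sigma_{t,u}$ be its law at time $t$ from $u$. The kernel $k_t(u,v)=\sigma_{t,u}(v)/d_v$ is symmetric. Define
$$\mathcal V_u(t)=\operatorname{Var}\big(k_t(u,X)^{-1/4}\big),\qquad X\sim\sigma_{t,u}.$$
This variance is zero exactly when $k_t(u,\cdot)$ is constant on its support.

**Lemma 4.** *If $\mathrm{vol}(S)\le\varsigma$, then*
$$\sum_{u\in S}\pi(u)\int_0^\infty\mathcal V_u(t)\,\frac{dt}t\le3\sqrt\varsigma.$$

The proof is in the spirit of entropy increment arguments for random walks, such as those of [3]. The corresponding variance of $\log k_t$ is the varentropy studied in [17]. Using a power instead of a logarithm gives the weighting by volume that we need.

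*Proof.* Let $X_0,X_1,X_2$ be the positions of the stationary walk at times $0,t,2t$. Put
$$Y=k_t(X_0,X_1)^{-1/2},\qquad Y'=k_t(X_1,X_2)^{-1/2},\qquad Z=k_{2t}(X_0,X_2)^{-1/2}.$$
Let $W(t)=\mathbb EY$, so that $\mathbb EZ=W(2t)$. Since $\mathbb EY^2\le\mathrm{vol}(S)$, we have $0\le W\le\sqrt\varsigma$.

Given $X_0=x$ and $X_2=y$, the middle position equals $w$ with probability $d_wk_t(x,w)k_t(w,y)/k_{2t}(x,y)$. Hence
$$\mathbb E[Y^2\mid X_0=x,X_2=y]\le\frac{\sum_wd_wk_t(w,y)}{k_{2t}(x,y)}=\frac1{k_{2t}(x,y)}.$$
That is, $\mathbb E[Y^2\mid X_0,X_2]\le Z^2$. It follows that
$$\mathbb E(\sqrt Y-\sqrt Z)^2\le\mathbb E\frac{(Y-Z)^2}Z\le2\big(W(2t)-W(t)\big).$$
By time reversal, the same bound holds for $Y'$. Therefore
$$\mathbb E(\sqrt Y-\sqrt{Y'})^2\le8\big(W(2t)-W(t)\big).$$

Given $X_1=u$, the positions $X_0$ and $X_2$ are independent with law $\sigma_{t,u}$. So the left side equals $2\sum_u\pi(u)\mathcal V_u(t)$. Finally, the integral of $W(2t)-W(t)$ against $dt/t$ telescopes and is at most $\sqrt\varsigma\log2$. As $4\log2<3$, the lemma follows. ∎

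### 4.2 Analysis of the clustering algorithm

For a function $p$ on $V$ and a level $\lambda>0$, put
$$I_\lambda(p)=\sum_{x\sim y}\big|\max\{p(x),\lambda\}-\max\{p(y),\lambda\}\big|.$$
This is nonincreasing in $\lambda$. The next lemma is a standard entropy dissipation estimate.

**Lemma 5.** *Let $p_t(v)=\rho_{t,u}(v)/d_v$ and $0<\lambda\le1/d_u$. Then*
$$\int_0^\infty I_\lambda(p_t)^2\,dt\le\log\frac1{\lambda d_u}.$$

*Proof.* Let $\Psi(y)=\int_0^y\max\{0,\log(z/\lambda)\}\,dz$ and $J(t)=\sum_vd_v\Psi(p_t(v))$. Then $J\ge0$ and $J(0)\le\log(1/(\lambda d_u))$. With $q=\max\{p_t,\lambda\}$, the heat equation gives
$$-J'(t)=\sum_{x\sim y}(p_t(x)-p_t(y))\log\frac{q(x)}{q(y)}\ge\sum_{x\sim y}\frac{(q(x)-q(y))^2}{\max\{q(x),q(y)\}}.$$
On an edge with $q(x)\ne q(y)$, the denominator is at most $p_t(x)+p_t(y)$. These quantities sum to one over all edges. By Cauchy–Schwarz, $I_\lambda(p_t)^2\le-J'(t)$, and we integrate. ∎

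We next bound the effect of sampling. The second estimate below improves on the first when little probability lies at low density.

**Lemma 6.** *Let $\rho$ be a distribution on $V$, and let $N(v)$ be the counts of $r$ independent samples from it. Put $p(v)=\rho(v)/d_v$ and $\hat p(v)=N(v)/(rd_v)$. Let $\lambda\ge1/r$ and $b\in\{2\lambda,\infty\}$, and define*
$$F(y)=(\min\{y,b\}-\lambda)_+,\qquad M=\sum_vd_vF(p(v)),\qquad\mathcal E=\sum_vd_v|F(\hat p(v))-F(p(v))|.$$

1. *If $M>0$ and $\mathcal E\le M/2$, some nonempty set $T=\{\hat p>\theta\}$ with $\theta\ge\lambda$ satisfies $|\partial T|/\mathrm{vol}(T)\le2(I_\lambda(p)+\mathcal E)/M$.*
2. *We have $\mathbb E\mathcal E\le2/\sqrt{r\lambda}$. If $b=2\lambda$, then also*
$$\mathbb E\mathcal E\le\frac{2\rho(\{p<4\lambda\})}{\sqrt{r\lambda}}+e^{-r\lambda/2}.$$

*Proof.* The first part follows by comparing
$$\int_\lambda^b|\partial\{\hat p>\theta\}|\,d\theta=\sum_{x\sim y}|F(\hat p(x))-F(\hat p(y))|\le I_\lambda(p)+\mathcal E$$
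with
$$\int_\lambda^b\mathrm{vol}\{\hat p>\theta\}\,d\theta\ge M-\mathcal E.$$

For the second part, fix $v$. Write $\Delta=|F(\hat p(v))-F(p(v))|$ and $\zeta=|\hat p(v)-p(v)|$, so that $\mathbb E\zeta^2\le p(v)/r$. If $p(v)\ge\lambda/2$, use $\Delta\le\zeta$. If $p(v)<\lambda/2$, use $\Delta\le(\zeta-\lambda/2)_+\le\zeta^2/(2\lambda)$. In both cases
$$\mathbb E\Delta\le\frac{2p(v)}{\sqrt{r\lambda}}.$$

Now suppose $b=2\lambda$ and $p(v)\ge4\lambda$. Then $\Delta\le\lambda$, and $\Delta=0$ unless $\hat p(v)<p(v)/2$. The Chernoff bound gives $\mathbb E\Delta\le p(v)e^{-r\lambda/2}$. Multiplying by $d_v$ and summing proves both estimates. ∎

*Proof (Theorem 2).* We choose the seeds, then the temperature, and then the levels at which to sweep.

*The seeds.* Let $e_u(t)$ be the probability that the continuous-time walk in $G$ from $u$ has left $S$ by time $t$. Coupling it with the walk of Section 4.1 until that moment gives
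$$|\rho_{t,u}(U)-\sigma_{t,u}(U)|\le e_u(t)\qquad\text{for all }U\subseteq V.\tag{10}$$
The stationary walk on $S$ attempts to leave at rate $\Phi(S)$. So $\sum_u\pi(u)e_u(t)\le\phi t$, as in the escape estimate of [18].

Call $u$ *good* if
$$\int_0^{t_1}\Big(\frac{\mathcal V_u(t)}{\sqrt\varsigma}+e_u(t)\Big)\frac{dt}t\le80\qquad\text{and}\qquad e_u(t_1)\le\frac{20}{C_0}.$$
By Lemma 4, the means of the two left sides under $\pi$ are at most $4$ and $1/C_0$. By Markov's inequality, the good seeds have volume at least $\frac9{10}\mathrm{vol}(S)$. Fix a good seed $u$.

*The temperature.* For $C\ge C_0^4$ we have $\log(t_1/t_0)\ge\Lambda'/2\ge1$. So with probability at least $9/10$,
$$\frac{\mathcal V_u(t)}{\sqrt\varsigma}+e_u(t)\le\eta:=\frac{1600}{\Lambda'}.\tag{11}$$
Let $\lambda_0=1/(200\varsigma)$. By Lemma 5, the mean of $I_{\lambda_0}(p_t)^2$ over the choice of $t$ is at most $\log(200\varsigma)/t_0\le6\psi^2/C_0$. For large $C_0$, with probability at least $9/10$,
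$$I_{\lambda_0}(p_t)\le10^{-6}\psi.\tag{12}$$
Fix a temperature satisfying (11) and (12). Abbreviate $\rho=\rho_{t,u}$, $\sigma=\sigma_{t,u}$, $p=p_t$, $k=k_t(u,\cdot)$ and $e_*=e_u(t)$. We have $e_*\le20/C_0\le0.1$.

*The levels.* Let $\mu$ be the mean of $k^{-1/4}$ under $\sigma$, and let $\omega=\mu^4$. By Jensen's inequality, $\omega\le\varsigma$. Put
$$\lambda=\frac1{200\omega}\ge\lambda_0,\qquad x=4\eta\sqrt{\varsigma/\omega}.$$
For large $C$ we have $r\lambda\ge1$. We claim that one of the two choices of $b$ in Lemma 6 gives
$$M\ge10^{-5},\qquad\mathbb E\mathcal E\le\frac{4x}{\sqrt{r\lambda}}+e^{-r\lambda/2}.\tag{13}$$

If $x\ge1/2$, take $b=\infty$. The bound on $\mathbb E\mathcal E$ is immediate. The set $U=\{k\ge1/(16\omega)\}$ has volume at most $16\omega$, and $\sigma(U)\ge1/2$ by Markov's inequality. By (10),
$$M\ge\rho(U)-\lambda\,\mathrm{vol}(U)\ge0.4-0.08.$$

If $x<1/2$, take $b=2\lambda$. Let
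$$U=\{v\in S:\ \mu/2\le k(v)^{-1/4}\le3\mu/2\},\qquad L=\{p<4\lambda\}.$$
By (11) and Chebyshev's inequality, $\sigma(U)\ge1-x$. On $U$ we have $8\lambda\le k\le16/\omega$. Thus $p<k/2$ on $U\cap L$, and (10) gives $\sigma(U\cap L)\le2e_*$. Since $e_*\le\eta\le x/4$,
$$\rho(L)\le x+3e_*\le2x.$$
This gives the bound on $\mathbb E\mathcal E$. Moreover $\sigma(U\setminus L)\ge0.3$, so $\mathrm{vol}(U\setminus L)\ge0.3\,\omega/16$. As $F(p)=\lambda$ on this set, $M\ge10^{-5}$. This proves (13).

*The sweep.* Substituting the values of $x$ and $\lambda$ in (13) gives
$$\mathbb E\mathcal E\le16\eta\sqrt{200\varsigma/r}+e^{-r/(400\varsigma)}\le10^{-7}\psi,$$
by the choice of $r$, when $C$ is large. So $\mathcal E\le10^{-6}\psi$ with probability at least $9/10$. In that event, (12) and Lemma 6 provide a segment $T\subseteq\{\hat p>\lambda_0\}$ with $|\partial T|\le\psi\,\mathrm{vol}(T)$.

The expected fraction of samples outside $S$ is at most $20/C_0$. For large $C_0$, this fraction is at most $1/200$ with probability at least $9/10$. Then $\mathrm{vol}(T\setminus S)\le1/(200\lambda_0)=\varsigma$. Hence $\mathrm{vol}(T)\le2\varsigma\le\mathrm{vol}(G)/2$, and $\Phi(T)\le\psi$.

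We have excluded four events, each of probability at most $1/10$, so the algorithm succeeds with probability at least $1/2$. ∎

*Remark 2.* If both theorems apply and $\psi^2\ge\phi\log^2\varsigma$, then $\Lambda$ and $\Lambda'$ are both of order $\log(\psi^2/\phi)$. This gives the formula in the abstract.

At the smallest target allowed by Theorem 2, $\psi=\sqrt{C\phi\log\varsigma}$, the algorithm takes $O(\varsigma/(\phi^2\log\varsigma))$ random walk steps in expectation. For small $\psi$ and $\varsigma\ge\phi^{-5}$, Proposition 1 and Theorem 1 show that no sampled sweep improves on this by more than a power of $\log\varsigma$.

*Remark 3.* The factor $\log\varsigma$ enters Theorem 2 only through Lemma 5. For a given good seed $u$, it may be replaced by $\log(200\varsigma/d_u)$ in the hypothesis, in $t_0$ and in $\Lambda'$.

In the graph of Section 3.1, the vertex $g$ has degree at least $\varsigma/4$. It is therefore good, and this logarithm is a constant. From $g$, then, $O(\varsigma/\phi)$ walks do find a cut of ratio $O(\sqrt\phi)$, which is the order of the bound in Corollary 1.
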